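\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tO}{\widetilde O}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Nm}{\operatorname{Nm}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Conditional Lower Bounds for Combinatorial APSP\\ in Distance VC-Dimension Four and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial algorithms for All-Pairs Shortest Paths (APSP) and Diameter in unweighted undirected graphs of distance VC-dimension at most $d$. The best known running time for APSP is $O(n^{3-1/d})$. Under the Boolean Matrix Multiplication (BMM) Conjecture, Abboud, Akmal, Safier, and Wallheimer proved a lower bound of $n^{3-O(1/d)}$ for sufficiently large $d$. They left open the constant in the exponent, and the case $d=4$, which includes planar graphs.

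We address both questions under the hypothesis that no combinatorial algorithm polynomially beats exhaustive search for Orthogonal Vectors in polynomial dimension. This hypothesis implies the BMM Conjecture and is not known to follow from it. Under it, combinatorial algorithms for Diameter, and hence for APSP, need $n^{7/3-o(1)}$ time already for $d=4$. They need $n^{3-2/(d-3)-o(1)}$ time for $d\ge6$, and $n^{3-2/\rho-o(1)}$ time for distance VC-density $\rho>2$.

We complement this with a combinatorial APSP algorithm running in expected time $\tO(n^{3-2/\rho})$ for distance VC-density $\rho\ge2$. Thus the density bound is tight, and under the hypothesis the optimal saving in the exponent for dimension $d$ is $2/d+O(1/d^2)$.

From the BMM Conjecture alone, we obtain combinatorial APSP lower bounds of $n^{33/16-o(1)}$ for distance VC-dimension $7$ and $n^{9/4-o(1)}$ for distance VC-density $4$, and a tight bound of $n^{3-1/\rho-o(1)}$ for ordinary VC-density $\rho>1$.
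\end{abstract}

\section{Introduction}

Without fast matrix multiplication, no truly subcubic algorithm is known for computing all distances in an unweighted graph, or even the largest one. A natural response is to look for structural parameters that permit faster combinatorial algorithms, and to determine how much each parameter helps.

\paragraph{Distance VC-dimension and APSP.}
The \emph{distance VC-dimension} of a graph is the VC-dimension of its family of balls. It is at most $4$ for planar graphs and for several classes of geometric intersection graphs. When it is at most $d$, APSP can be solved combinatorially in $O(n^{3-1/d})$ time by an algorithm of Bonnet et al.~\cite{BDP}.

Abboud, Akmal, Safier, and Wallheimer~\cite{AASW} recently introduced a filtering framework for lower bounds on structured inputs. Assuming the BMM Conjecture, they showed that combinatorial APSP needs $n^{3-O(1/d)}$ time once $d$ is sufficiently large. Part of their motivation was a proposed route to faster Diameter algorithms for planar and geometric graphs, one step of which is a quadratic-time APSP algorithm for $d=4$. As they point out, their lower bound does not reach this case. It also leaves the constant in $O(1/d)$ unspecified. We therefore ask:

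\begin{quote}
\emph{Is there a near-quadratic combinatorial APSP algorithm for distance VC-dimension $4$? For general $d$, what is the right constant in the saving $\Theta(1/d)$?}
\end{quote}

\subsection{Overview of Results}

Under a hypothesis on Orthogonal Vectors, the answer to the first question is no, and the answer to the second is $2$. Reaching the constant $2$ requires both a stronger lower bound and a faster algorithm. For distance VC-density the two match up to subpolynomial factors.

We do not know how to derive these two answers from the BMM Conjecture. Under that conjecture alone we prove weaker explicit bounds, which are superquadratic from dimension $7$ onward and for every density above $3$. We also show that the algorithm of~\cite{BDP} is optimal among combinatorial algorithms if only the neighborhoods are restricted. Our faster algorithm must therefore use the balls of larger radius.

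\subsection{Results in More Detail}

A graph class has \emph{distance VC-density} at most $\rho$ if the balls of each of its graphs cut out $O(t^\rho)$ different subsets of any $t$ vertices. Using open neighborhoods in place of balls gives the ordinary \emph{VC-density}. Dimension at most $d$ implies density at most $d$.

The BMM Conjecture states that no randomized combinatorial algorithm multiplies two $n\times n$ Boolean matrices in $O(n^{3-\varepsilon})$ time for a constant $\varepsilon>0$. As usual, ``combinatorial'' is an informal term that excludes fast matrix multiplication. We therefore state our lower bounds as reductions, which are themselves combinatorial and apply to arbitrary algorithms. Table~\ref{tab:main} lists the consequences.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lcccc@{}}
\toprule
& \multicolumn{2}{c}{\textbf{Lower bound}} & \multicolumn{2}{c}{\textbf{Upper bound}}\\
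\textbf{Promise} & BMM Conjecture & Hypothesis~\ref{hyp:ov} & Theorem~\ref{thm:alg} & \cite{BDP}\\
\midrule
Distance VC-dimension $4$ & -- & $7/3$ & $5/2$ & $11/4$\\
Distance VC-dimension $7$ & $33/16$ & $5/2$ & $19/7$ & $20/7$\\
Distance VC-dimension $d\ge9$ & $3-\frac6{d-2}$ & $3-\frac2{d-3}$ & $3-\frac2d$ & $3-\frac1d$\\[2pt]
Distance VC-density $\rho>3$ & $3-\frac3\rho$ & $3-\frac2\rho$ & $3-\frac2\rho$ & $3-\frac1\rho$\\[2pt]
VC-density $\rho>1$ & $3-\frac1\rho$ & $3-\frac1\rho$ & -- & $3-\frac1\rho$\\
\bottomrule
\end{tabular}
\caption{Exponents for combinatorial APSP. The first three numerical columns are proved here.}
\label{tab:main}
\end{table}

\subsubsection{Lower Bounds from Orthogonal Vectors}

In Orthogonal Vectors (OV), we are given two lists of $n$ vectors in $\{0,1\}^D$. We must decide whether some vector of the first list and some vector of the second have disjoint supports. Exhaustive search takes $O(n^2D)$ time.

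\begin{hypothesis}[Combinatorial OV in Polynomial Dimension]\label{hyp:ov}
For all constants $0<\theta\le1$ and $\varepsilon>0$, no randomized combinatorial algorithm solves OV in dimension $\lceil n^\theta\rceil$ in $O(n^{2+\theta-\varepsilon})$ time.
\end{hypothesis}

The case $\theta=1$ is the combinatorial analogue of the high-dimensional OV conjecture~\cite{DK,BBD}, and it implies the BMM Conjecture. We need $\theta<1$, which we cannot derive from the case $\theta=1$. For every $\theta$, all polynomial improvements over exhaustive search known to us use fast matrix multiplication.

\begin{theorem}\label{thm:ov}
Let the class $\mathcal G$ and the constant $\theta$ be one of the following:
\begin{enumerate}
\item the graphs of distance VC-dimension at most $4$, and $\theta=1/3$;
\item the graphs of distance VC-dimension at most $d$, for an integer $d\ge6$, and $\theta=1-2/(d-3)$;
\item a suitable class of distance VC-density at most $\rho$, for a real $\rho>2$, and $\theta=1-2/\rho$.
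\end{enumerate}
If diameter $2$ can be distinguished from diameter $3$ on $n$-vertex graphs in $\mathcal G$ in $O(n^\gamma)$ time, where $\gamma\ge2$, then OV in dimension $\lceil n^\theta\rceil$ can be solved in $\tO(n^\gamma)$ time.
\end{theorem}

\begin{corollary}\label{cor:ov}
Assuming Hypothesis~\ref{hyp:ov}, combinatorial algorithms for Diameter or APSP on these classes need $n^{7/3-o(1)}$, $n^{3-2/(d-3)-o(1)}$, and $n^{3-2/\rho-o(1)}$ time, respectively.
\end{corollary}

Here is a concrete consequence. Given an $m$-vertex graph, associate with each triple of vertices the indicator vector of the vertices it does not dominate. This turns $6$-Dominating Set into OV with $m^3$ vectors of dimension $m$, as in~\cite{EG}. So a combinatorial $O(n^{7/3-\varepsilon})$-time APSP algorithm for $d=4$ would give a combinatorial polynomial improvement over the $O(m^7)$ exhaustive search for $6$-Dominating Set.

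\subsubsection{A Faster Algorithm}

\begin{theorem}\label{thm:alg}
For every real $\rho\ge2$ and every class of distance VC-density at most $\rho$, there is a combinatorial Las Vegas algorithm for APSP on that class with expected running time $\tO(n^{3-2/\rho})$.
\end{theorem}

Hence the third exponent in Corollary~\ref{cor:ov} cannot be increased, and the second can be increased by at most $O(1/d^2)$. Dimension $2$ admits near-quadratic time, so under Hypothesis~\ref{hyp:ov} the first superquadratic dimension is $3$ or $4$.

\subsubsection{Lower Bounds from BMM}

\begin{theorem}\label{thm:bmm}
Let the class $\mathcal G$ and the constant $\beta$ be one of the following:
\begin{enumerate}
\item a suitable class of distance VC-density at most $\rho$, for a real $\rho>3$, and $\beta=3/\rho$;
\item the graphs of distance VC-dimension at most $d$, with $\beta=15/16$ if $d=7$ and $\beta=6/(d-2)$ if $d\ge9$;
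\item a suitable class of ordinary VC-density at most $\rho$, for a real $\rho>1$, and $\beta=1/\rho$.
\end{enumerate}
If APSP on $\mathcal G$ can be solved in $O(n^\gamma)$ time, where $\gamma\ge2$, then BMM can be solved in $\tO(n^{\gamma+\beta})$ time. In particular, under the BMM Conjecture, combinatorial APSP on $\mathcal G$ needs $n^{3-\beta-o(1)}$ time.
\end{theorem}

The BMM Conjecture also yields the full exponents of Corollary~\ref{cor:ov}, including $7/3$ for $d=4$, if the algorithm must count the shortest paths.

\begin{theorem}\label{thm:count}
Let $\mathcal G$ and $\theta$ be as in Theorem~\ref{thm:ov}. Under the BMM Conjecture, a combinatorial algorithm that computes the number of shortest paths between every two vertices of a graph in $\mathcal G$ needs $n^{2+\theta-o(1)}$ time.
\end{theorem}

\subsection{Technical Overview}

\paragraph{Lossless filters.}
The reductions of~\cite{AASW} intersect the input with a sparse graph, the filter, and repeat until every witness has survived once. Diameter $2$ requires a witness for every pair of vertices \emph{in the same instance}, so this repetition is unavailable. We instead replace each coordinate of the OV instance by many copies. In a filter of density $p$, about $p^{-2}\log n$ copies suffice for every pair of vectors to share one. A graph with $\tO(n)$ vertices then holds about $np^2$ coordinates. Taking $p\approx n^{-1/\rho}$ gives the exponent $3-2/\rho$.

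\paragraph{Controlling the large balls.}
Two hub vertices bring all pairs within distance two, except the orthogonal ones. After isolating a single orthogonal pair, only five balls remain apart from singletons and closed neighborhoods of filter vertices. We show that these five balls, and the hubs themselves, cannot help a $K_{3,3}$-free filter shatter five vertices. For BMM we need many output bits per instance. There we confine the pairs at distance three to a second sparse random graph, which costs one more factor of $p$.

\paragraph{The algorithm.}
A family of low VC-density can be ordered so that consecutive sets differ little. Applying this to both factors of a matrix product saves $n^{1/\rho}$ twice. The obstacle for APSP is that a graph can have quadratically many balls. We run Seidel's recursion on clusters of logarithmic diameter, on each of which only $O(\log n)$ balls per source matter.

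\subsection{Related Work}

\paragraph{Filters.}
The filtering framework, including its use of random graphs and of the norm graphs of Alon, R\'onyai, and Szab\'o~\cite{ARS}, is due to~\cite{AASW}. Janzer and Pohoata~\cite{JP} bound VC-dimension by excluding a dense pattern from a random graph, as we do. The masking step in Section~\ref{sec:bmm} adapts Alon's random covering of the complement of a bounded-degree graph~\cite{Alon}.

\paragraph{Diameter.}
The two-hub graph is the standard one of Roditty and Vassilevska Williams~\cite{RV}. Our contribution is to combine it with a lossless filter and to bound its distance VC-dimension. Isolation by subsampling goes back to Valiant and Vazirani~\cite{VV}.

\paragraph{Orders with small differences.}
Such orders originate with Welzl~\cite{Welzl}. Lemma~\ref{lem:order} is essentially due to Duraj, Konieczny, and Pot\k{e}pa~\cite[Lemma~13 and Corollary~15]{DKP}, who use it for bounded diameter. Taking differences in one factor of a matrix product appears in~\cite{BL,ABM}. We combine these ideas with Seidel's recursion~\cite{Seidel} and the ball growing of Awerbuch and Peleg~\cite{AP}.

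\section{Methodology}

This paper was written by an AI model, starting from the questions left open in~\cite{AASW}. Its proofs have not been refereed or formally verified.

\section{Preliminaries}

\paragraph{Graphs.}
Graphs are simple, undirected, and unweighted. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, adding the graph as a subscript when needed. We put $N[P]=\bigcup_{v\in P}N[v]$. A \emph{ball} is a set $\{u:\dist(v,u)\le r\}$ with $r\ge0$. We write $[k]=\{1,\dots,k\}$, and $\log$ has base two.

\paragraph{Set systems.}
The \emph{trace} of a set $S$ on $T$ is $S\cap T$. A set system \emph{shatters} $T$ if every subset of $T$ is the trace of a member. Its VC-dimension is the largest size of a shattered set. The system is \emph{$(K,\rho)$-bounded} if it has at most $K|T|^\rho$ traces on every nonempty $T$. Thus a class has distance VC-density at most $\rho$ if the ball systems of its graphs are $(K,\rho)$-bounded for one constant $K$. By the Sauer--Shelah lemma, a system of VC-dimension at most $d$ is $(d+1,d)$-bounded.

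\paragraph{Algorithms.}
Hidden constants may depend on $\rho$, $d$, $K$, and $\gamma$, and $\tO$ also hides polylogarithmic factors. We assume that $n$ is sufficiently large. Algorithms may be randomized, with error probability at most $1/3$. Our reductions make polynomially many calls to such an algorithm. We repeat each call $O(\log n)$ times, stop runs that exceed the time bound, and take entrywise majorities. With probability $1-o(1)$, all calls that satisfy the promise are then answered correctly.

\section{Lossless Filters}

In this section we construct the two filters used in our reductions.

\begin{definition}[Lossless Filter]
An \emph{$(n,D)$-filter} is a bipartite graph $F$ with sides $U=A\sqcup C$ and $B$, where $|A|=|C|=n$, together with a labeling $\lambda\colon B\to[D]$. It is \emph{lossless} if for all $a\in A$, $c\in C$, and $i\in[D]$, some common neighbor of $a$ and $c$ has label $i$.
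\end{definition}

Given vectors $x_u\in\{0,1\}^D$ for $u\in U$, let $F[x]$ be the spanning subgraph of $F$ that keeps an edge $ub$ exactly when $x_u[\lambda(b)]=1$. If $F$ is lossless, then for $a\in A$ and $c\in C$,
\begin{equation}\label{eq:lossless}
a\text{ and }c\text{ have a common neighbor in }F[x]
\iff x_a\text{ and }x_c\text{ are not orthogonal.}
\end{equation}

\subsection{Random Filters}

For a real $\rho>1$, we use the constants
\[
j=\lfloor\rho\rfloor+1,\qquad \kappa=\frac{\rho}{j-\rho},\qquad K_\rho=\max\{2e,4\kappa\}.
\]

\begin{definition}[Light Graph]
Let $T$ be a subset of one side of a bipartite graph. A vertex is \emph{heavy} for $T$ if it has at least $j$ neighbors in $T$. The graph is \emph{$\rho$-light} if every such $T$ has at most $K_\rho|T|^\rho$ heavy vertices, and at most $\kappa|T|$ heavy vertices when $|T|\le2j$.
\end{definition}

Lightness passes to subgraphs, and a graph with at most one edge is light. In a $\rho$-light graph, the number of traces of neighborhoods on a set of $t\ge1$ vertices in one side is at most
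\begin{equation}\label{eq:traces}
\sum_{i<j}\binom ti+K_\rho t^\rho=O(t^\rho).
\end{equation}

\begin{lemma}[Random Graphs Are Light]\label{lem:light}
Fix $\rho>1$. Take two sides of at most $M$ vertices each, and include each edge between them independently with probability $p=M^{-1/\rho}$. The result is $\rho$-light with probability $1-o(1)$ as $M\to\infty$.
\end{lemma}

\begin{proof}
Fix a set $T$ of $t\ge1$ vertices in one side. There are at most $2M^t$ such sets. The number of heavy vertices for $T$ is binomial with mean
\[
\mu\le M(tp)^j=t^\rho(tp)^{j-\rho}=t^jM^{-1/\kappa}.
\]

Consider the first condition. If $tp\ge1$, it holds because $M\le t^\rho$. Otherwise we use the bound $(e\mu/L)^L$ on the probability that a binomial variable with mean $\mu$ is at least $L$. With $L=K_\rho t^\rho$, the condition fails for $T$ with probability at most
\[
\bigl((tp)^{j-\rho}/2\bigr)^{K_\rho t^\rho}.
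\]
If $t\le M^{1/(2\rho)}$, this is at most $M^{-K_\rho t/(2\kappa)}\le M^{-2t}$. For larger $t$ it is at most $2^{-t^\rho}$, which is again at most $M^{-2t}$ for large $M$, since $\rho>1$. The union bound is $\sum_{t\ge1}2M^{-t}=o(1)$.

For the second condition, let $t\le2j$ and $L=\lfloor\kappa t\rfloor+1$. Some set of size $t$ has $L$ heavy vertices with probability at most $2M^t\mu^L=O(M^{t-L/\kappa})=o(1)$.
\end{proof}

\begin{lemma}[Light Filter]\label{lem:randomfilter}
Fix $\rho>2$ and let $D=\lceil n^{1-2/\rho}\rceil$. In $\tO(n^2)$ time we can sample an $(n,D)$-filter with $\tO(n)$ vertices that is lossless and $\rho$-light with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Set
\begin{equation}\label{eq:params}
M=\bigl\lceil n(\ln n)^{2\rho/(\rho-2)}\bigr\rceil,\qquad p=M^{-1/\rho},\qquad m=\lceil4p^{-2}\ln n\rceil.
\end{equation}
Let $B$ have $m$ vertices of each label, and include each edge between $U$ and $B$ independently with probability $p$. We have $|U|=o(M)$ and
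\[
|B|=O\bigl(M(n/M)^{1-2/\rho}\ln n\bigr)=O(M/\ln n),
\]
so Lemma~\ref{lem:light} applies. A triple $(a,c,i)$ violates losslessness with probability $(1-p^2)^m\le n^{-4}$, and there are at most $n^3$ triples.
\end{proof}

\subsection{The Filter for Dimension Four}

\begin{lemma}[$K_{3,3}$-Free Filter]\label{lem:norm}
Let $D=\lceil n^{1/3}\rceil$. In $\tO(n^2)$ time we can sample a $K_{3,3}$-free $(n,D)$-filter with $\tO(n)$ vertices that is lossless with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Choose a prime $q\ge4D\ln n$ with $q=O(D\log n)$. The norm $\Nm(X)=X^{q+1}$ is a $(q+1)$-to-one homomorphism from $\mathbb F_{q^2}^\times$ onto $\mathbb F_q^\times$. Let $B=\mathbb F_{q^2}\times\mathbb F_q^\times$, which has $\tO(n)$ elements. In a second copy of this set, choose $A$ and $C$ of size $n$ so that no first coordinate occurs in both. This is possible because $\lfloor q^2/2\rfloor(q-1)\ge n$. Join $(X,x)\in U$ to $(Z,z)\in B$ when $\Nm(X+Z)=xz$. Testing all pairs takes $\tO(n^2)$ time.

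We recall from~\cite{ARS} why there is no $K_{3,3}$. Suppose that three distinct vertices $(X_i,x_i)\in U$ have a common neighbor $(Z,z)$. Then the $X_i$ are distinct, each $X_i+Z$ is nonzero, and $Z$ determines $z$. Put $Q=1/(X_3+Z)$ and $P_i=1/(X_i-X_3)$ for $i=1,2$. Since $(X_i+Z)/(X_3+Z)=(Q+P_i)/P_i$, we obtain
\[
(Q+P_i)(Q^q+P_i^q)=\Nm(P_i)\,x_i/x_3\qquad(i=1,2).
\]
Subtracting these equations expresses $Q^q$ as an affine function of $Q$ with slope $-(P_1-P_2)^{q-1}\ne0$. Substituting it into the first gives a quadratic equation in $Q$. Hence there are at most two common neighbors.

Next let $(X,x)\in A$ and $(Y,y)\in C$, so that $X\ne Y$. At least $q$ elements $R\ne1$ have norm $x/y$. For each of them, let $Z$ solve $X+Z=R(Y+Z)$. Then $Y+Z\ne0$, and $(Z,\Nm(Y+Z)/y)$ is a common neighbor. Different $R$ give different $Z$, so there are at least $q$ common neighbors.

Label the vertices of $B$ independently and uniformly from $[D]$. The filter fails to be lossless with probability at most $n^2De^{-q/D}=o(1)$.
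\end{proof}

\section{The Hub Construction}

We now turn a bipartite graph into a graph of diameter at most three, and bound the complexity of its balls.

\begin{definition}[Hub Graph]
Let $H$ be bipartite with sides $U=A\sqcup C$ and $B$. The graph $\widehat H$, with vertex set $V$, is obtained by adding two adjacent \emph{hubs} $h_A$ and $h_C$, joining $h_A$ to $A\cup B$, and joining $h_C$ to $B\cup C$. A pair $(a,c)\in A\times C$ is \emph{far} if it has no common neighbor in $H$. We write $\Phi$ for the bipartite graph of far pairs, with sides $A$ and $C$.
\end{definition}

A far pair has distance three in $\widehat H$, and every other pair of vertices has distance at most two. So the balls of $\widehat H$ are the following:
\begin{itemize}
\item the singletons;
\item the \emph{$U$-balls} $N[a]=\{a,h_A\}\cup N_H(a)$ for $a\in A$, and $N[c]=\{c,h_C\}\cup N_H(c)$ for $c\in C$;
\item the \emph{$B$-balls} $N[b]=\{b,h_A,h_C\}\cup N_H(b)$ for $b\in B$;
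\item the \emph{large balls} $V$, $V\setminus A$, $V\setminus C$, and $V\setminus N_\Phi(u)$ for $u\in U$.
\end{itemize}
We will use four consequences of this list. Every large ball contains $B$ and both hubs. A ball with two vertices of $B$ is large or a $U$-ball. A ball with two vertices of $U$ is large or a $B$-ball, and so contains both hubs. Finally, if at most one pair is far, there are at most five large balls.

\subsection{Distance VC-Density}

\begin{lemma}[Density of the Hub Graph]\label{lem:density}
If $H$ and $\Phi$ are $\rho$-light, then the ball system of $\widehat H$ is $(K,\rho)$-bounded, for a constant $K$ depending only on $\rho$.
\end{lemma}

\begin{proof}
Let $T\subseteq V$ have size $t\ge1$. The singletons, together with the $U$-balls and $B$-balls centered in $T$, give $O(t)$ traces. For a center $v\notin T$, the trace of a $U$-ball or $B$-ball is determined by $N_H(v)\cap T$ and by which of $A,B,C$ contains $v$. The trace of $V\setminus N_\Phi(u)$ is determined by $N_\Phi(u)\cap T$. By~\eqref{eq:traces}, these give $O(t^\rho)$ traces. Only three balls remain.
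\end{proof}

Let $\mathcal G_\rho$ be the class of all graphs whose ball system is $(K,\rho)$-bounded for this $K$. This is the class in Theorems~\ref{thm:ov}(iii) and~\ref{thm:bmm}(i).

\subsection{Distance VC-Dimension}

We first show that a large shattered set lies almost entirely in one side of $H$.

\begin{lemma}[Shape of Shattered Sets]\label{lem:shape}
Suppose that the balls of $\widehat H$ shatter a set $S$ with $|S|\ge5$. Then one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $S\subseteq B\cup\{h\}$ for a hub $h$, and every proper subset of $S$ with at least two vertices in $B$ is the trace of a $U$-ball.
\item $S\subseteq U$.
\item $S=T\cup\{b\}$ with $T\subseteq U$ and $b\in B$, and every subset of $T$ of size at least two is the trace of a $B$-ball.
\end{enumerate}
If at most one pair is far, then \textup{(c)} does not occur.
\end{lemma}

\begin{proof}
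Every ball other than a singleton contains a hub. So $S$ does not contain both hubs, as otherwise a pair of non-hub vertices of $S$ would not be a trace. If $S$ avoids $U$, then every large ball contains $S$, and (a) follows.

Suppose now that $u\in S\cap U$. If $S$ contained distinct $b_1,b_2,b_3\in B$, then $\{u,b_1,b_2\}$ and $\{u,b_1,b_3\}$ would each omit a vertex of $S\cap B$. Both would be traces of $U$-balls, but only one $U$-ball contains $u$. Thus $|S\cap B|\le2$, and so $|S\cap U|\ge2$. A pair of vertices in $S\cap U$ is the trace of a ball containing both hubs, so $S$ contains no hub. Therefore $S$ contains distinct $u_1,u_2,u_3\in U$.

If $S$ contained distinct $b_1,b_2\in B$, then $\{u_1,u_2,b_1\}$ and $\{u_1,u_3,b_1\}$ would omit $b_2$. Both would be traces of $B$-balls, but only one $B$-ball contains $b_1$. So either (b) holds, or $S=T\cup\{b\}$ with $T\subseteq U$ and $b\in B$. In the latter case no subset of $T$ is the trace of a large ball, which gives (c).

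In case (c), at least $2^4-5=11$ subsets of $S$ contain $b$ and at least two vertices of $T$. Each is the trace of $N[b]$ or of a large ball. This is impossible if there are at most five large balls.
\end{proof}

\begin{lemma}[Dimension Four]\label{lem:four}
If $H$ is $K_{3,3}$-free and at most one pair is far, then $\widehat H$ has distance VC-dimension at most $4$.
\end{lemma}

\begin{proof}
Suppose that a set $S$ of size five is shattered. We find a triple $T\subseteq S$ in one side of $H$ such that, writing $S\setminus T=\{y,z\}$, the sets
\[
T,\qquad T\cup\{y\},\qquad T\cup\{z\}
\]
are traces of closed neighborhoods of vertices in the other side. These three vertices are distinct and form a $K_{3,3}$ with $T$, a contradiction.

In case (a) of Lemma~\ref{lem:shape}, any triple in $S\cap B$ works. In case (b), we claim that at most two subsets of $S$ of size three or four are traces of large balls. The balls $V\setminus A$ and $V\setminus C$ give at most one, since their traces partition $S$. If there is a far pair $(a,c)$, the other large balls different from $V$ are $V\setminus\{a\}$ and $V\setminus\{c\}$. The only ball containing both $a$ and $c$ is $V$, so the shattered set $S$ does not contain both. Hence at most one of these two balls has a trace other than $S$, proving the claim.

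These at most two subsets contain at most eight of the ten triples of $S$. Take a triple $T$ contained in neither. The three displayed sets are then traces of $B$-balls.
\end{proof}

\begin{lemma}[Higher Dimensions]\label{lem:higher}
Let $\rho\ge3$, and let $H$ be $\rho$-light.
\begin{enumerate}
\item If $\rho$ is an integer and at most one pair is far, then $\widehat H$ has distance VC-dimension at most $\rho+3$.
\item If $\Phi$ is $\rho$-light and $\binom{2j}{j}>4j\kappa+2$, then $\widehat H$ has distance VC-dimension at most $2j-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), suppose that $S$ is shattered and has size $k=\rho+4$. Here $j=k-3$ and $\kappa=k-4$. By Lemma~\ref{lem:shape}, some $T\subseteq S$ of size $k-1\le2j$ lies in one side of $H$. The number of proper subsets of $S$ with at least $j$ vertices in $T$ is
\[
2\left(1+(k-1)+\binom{k-1}{2}\right)-1=k^2-k+1.
\]
At most four of them are traces of large balls. The others are traces of closed neighborhoods of distinct vertices that are heavy for $T$. Lightness gives $k^2-k-3\le(k-4)(k-1)$, that is, $4k\le7$. This is false.

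For (ii), suppose that $S$ is shattered and has size $2j$. In cases (a) and (c), take $T\subseteq S$ of size $2j-1$ in one side of $H$. Each $j$-subset of $T$ is the trace of a neighborhood in $H$. So $T$ has at least $\binom{2j-1}{j}=\frac12\binom{2j}{j}>\kappa|T|$ heavy vertices, a contradiction.

In case (b), each $j$-subset of $S$ is the trace of one of the following balls:
\begin{itemize}
\item $V\setminus A$ or $V\setminus C$;
\item $N[b]$, where $b$ is heavy for $S$ in $H$;
\item $V\setminus N_\Phi(u)$, where $u$ is heavy for $S\cap A$ or for $S\cap C$ in $\Phi$.
\end{itemize}
There are at most $2+2j\kappa+2j\kappa<\binom{2j}{j}$ such balls, again a contradiction.
\end{proof}

\section{Lower Bounds for Diameter from Orthogonal Vectors}

It remains to ensure that at most one pair is far.

\begin{proof}[Proof of Theorem~\ref{thm:ov}]
Let $D=\lceil n^\theta\rceil$. Sample an $(n,D)$-filter $F$ using Lemma~\ref{lem:norm} in case (i), and using Lemma~\ref{lem:randomfilter} in cases (ii) and (iii). In case (ii) take $\rho=d-3$. Assume that the sampling succeeds.

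For vectors $x=(x_u)_{u\in U}$, let $G_x$ be the hub graph of $F[x]$. It has $\tO(n)$ vertices and can be built in $\tO(n^2)$ time. By~\eqref{eq:lossless}, its far pairs are exactly the orthogonal pairs. So its diameter is $3$ if there is an orthogonal pair, and $2$ otherwise. If there is at most one orthogonal pair, then $G_x\in\mathcal G$, by Lemma~\ref{lem:four}, \ref{lem:higher}(i), or~\ref{lem:density}, respectively.

Index the two lists of the OV instance by $A$ and $C$. If some vector is zero, answer yes. Otherwise, for each $s\in\{0,\dots,\lceil\log n\rceil\}$, sample $A_s\subseteq A$ and $C_s\subseteq C$ by keeping each element independently with probability $2^{-s}$. For each pair $(s,t)$, replace the vectors outside $A_s\cup C_t$ by the all-ones vector, and run the assumed algorithm on the resulting graph $G_x$. Repeat this $\lceil\log n\rceil$ times, and answer yes if any call reports diameter $3$.

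The replacement creates no orthogonal pair. So on a no-instance, all the graphs lie in $\mathcal G$ and have diameter $2$.

Consider a yes-instance. If each of $k\ge1$ elements is kept with probability $2^{-\lceil\log k\rceil}$, then exactly one is kept with probability at least $1/(2e)$. Apply this first to the elements of $A$ that have an orthogonal partner, and then to the partners of the one that is kept. With probability at least $1/(4e^2)$, some pair $(s,t)$ leaves exactly one orthogonal pair. Hence, with probability $1-o(1)$, some call receives a graph in $\mathcal G$ of diameter $3$.

There are $O(\log^3n)$ calls, so the total time is $\tO(n^\gamma)$.
\end{proof}

\section{Lower Bounds for APSP from BMM}\label{sec:bmm}

In this section we prove Theorems~\ref{thm:bmm} and~\ref{thm:count}. A \emph{$D$-product} is the Boolean product of an $n\times D$ matrix and a $D\times n$ matrix. Computing it amounts to finding all orthogonal pairs between two lists of $n$ vectors in $\{0,1\}^D$. An $n\times n$ Boolean product is the entrywise OR of $\lceil n/D\rceil$ such products.

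\subsection{Counting Shortest Paths}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Use $D$ and $G_x$ from the preceding proof. Given a $(D-1)$-product, append a coordinate equal to $1$ to every vector. No pair is then far, so $G_x\in\mathcal G$. The number of shortest paths from $a$ to $c$ is the number of their common neighbors in $F[x]$.

A second call, with the first $D-1$ coordinates set to zero, counts the common neighbors with label $D$. By losslessness, the two counts differ exactly when entry $(a,c)$ of the product is $1$. Thus an $O(n^\gamma)$-time counting algorithm with $\gamma\ge2$ solves BMM in $\tO(n^{1-\theta+\gamma})$ time.
\end{proof}

\subsection{Bounded Distance VC-Density and VC-Dimension}

We add vertices to the filter that give a common neighbor to every pair outside a sparse random graph $Z$, and to no pair in $Z$.

\begin{lemma}[Masking]\label{lem:mask}
Fix $\rho>2$, let $D=\lceil n^{1-2/\rho}\rceil$, and let $p$ be as in~\eqref{eq:params}. In $\tO(n^2)$ time we can sample a graph $Z$ between $A$ and $C$, together with auxiliary data, so that the following hold with probability $1-o(1)$.
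\begin{enumerate}
\item $Z$ is $\rho$-light and has at least $pn^2/2$ edges.
\item Given any vectors $x_u\in\{0,1\}^D$ for $u\in U$, we can build in $\tO(n^2)$ time a $\rho$-light graph $H$ with $\tO(n)$ vertices whose far pairs are exactly the orthogonal pairs that lie in $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sample the filter $F$ of Lemma~\ref{lem:randomfilter}. Add to the side $B$ a set $W$ of $\lceil24n\ln n\rceil=o(M)$ unlabeled vertices, joining each to each vertex of $U$ independently with probability $p$. Call the result $F^+$. Independently, include each pair of $A\times C$ in $Z$ with probability $p$. With probability $1-o(1)$, the filter $F$ is lossless, both $F^+$ and $Z$ are $\rho$-light by Lemma~\ref{lem:light}, and all degrees of $Z$ lie in $[np/2,2np]$ by the Chernoff bound. This gives (i).

For each $w\in W$, form $A_w$ by keeping each neighbor of $w$ in $A$ independently with probability $1/(4np^2)$. This is at most $1$ because $\rho>2$. Let $C_w$ consist of the neighbors of $w$ in $C$ that have no $Z$-neighbor in $A_w$. By construction, $A_w\times C_w$ contains no edge of $Z$.

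Condition only on $Z$, and assume its degree bounds. Fix $(a,c)\notin Z$. The events
\[
a\in A_w,\qquad A_w\cap N_Z(c)=\emptyset,\qquad wc\in E(F^+)
\]
are independent. Their probabilities are $1/(4np)$, at least $1/2$, and $p$. So $(a,c)\in A_w\times C_w$ with probability at least $1/(8n)$, independently for different $w$. By a union bound, with probability at least $1-1/n$ these rectangles cover all pairs outside $Z$.

The Chernoff bound also gives $\sum_w|A_w|=O(|W|/p)$ with probability $1-o(1)$. So all sets $C_w$ can be computed in $\tO(n^2)$ time from the adjacency lists of $Z$.

Let $H$ consist of $F[x]$ and the edges from each $w\in W$ to $A_w\cup C_w$. It is a subgraph of $F^+$, so it is $\rho$-light. No pair outside $Z$ is far. By~\eqref{eq:lossless}, a pair in $Z$ is far exactly when it is orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bmm}(i) and (ii)]
Fix $\rho>3$ and apply Lemma~\ref{lem:mask} once. To compute a $D$-product, assign the two lists of vectors to $A$ and $C$ by independent uniformly random bijections, and solve APSP on $\widehat H$. The distances reveal every entry of the product that is assigned to an edge of $Z$. Each entry is revealed with probability at least $p/2$. After $\lceil8p^{-1}\ln n\rceil$ repetitions, it is missed with probability at most $n^{-4}$.

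A union bound covers all entries of all $\lceil n/D\rceil$ products. Hence BMM reduces to $\tO(n^{3/\rho})$ calls, each with $\tO(n^2)$ overhead.

In every call, both $H$ and $\Phi\subseteq Z$ are $\rho$-light. Lemma~\ref{lem:density} gives $\widehat H\in\mathcal G_\rho$, proving (i).

For (ii) we apply Lemma~\ref{lem:higher}(ii). If $d=7$, take $\rho=16/5$. Then $j=\kappa=4$ and $\binom84=70>66$, so the dimension is at most $7$, and $3/\rho=15/16$. If $d\ge9$, take $\rho=\lfloor(d-1)/2\rfloor\ge4$. We need
\[
\binom{2\rho+2}{\rho+1}>4\rho(\rho+1)+2.
\]
For $\rho=4$ this reads $252>82$. Increasing $\rho$ by one at least triples the left side and at most doubles the right side. So the dimension is at most $2\rho+1\le d$, and $3/\rho\le6/(d-2)$.
\end{proof}

\subsection{Bounded Ordinary VC-Density}

When only neighborhoods are restricted, we may connect the copies of a coordinate to each other. Two vectors then no longer need to share a copy.

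\begin{proof}[Proof of Theorem~\ref{thm:bmm}(iii)]
Set $M=\lceil n(\ln n)^{2\rho/(\rho-1)}\rceil$, $p=M^{-1/\rho}$, and $D=\lceil n^{1-1/\rho}\rceil$. Let $B=B_A\sqcup B_C$, where each part has $\lceil3p^{-1}\ln n\rceil$ vertices of each label in $[D]$. Then $|B|=O(M/\ln n)$.

Include each edge between $U$ and $B$ independently with probability $p$, and delete the edges between $A$ and $B_C$ and between $C$ and $B_A$. The resulting graph $F$ is $\rho$-light with probability $1-o(1)$ by Lemma~\ref{lem:light}. With probability at least $1-2nD\cdot n^{-3}$, every vertex of $U$ has a neighbor of every label.

Given the vectors $x$ of a $D$-product, start from $F[x]$ and add vertices $z_1,\dots,z_D$. Connect each $b\in B$ to $z_{\lambda(b)}$ by a path of length two through a new vertex $b'$. The graph has seven layers, with $A$ first and $C$ last, and its edges join consecutive layers. Hence $\dist(a,c)=6$ exactly when $x_a$ and $x_c$ are not orthogonal. So BMM reduces to $O(n^{1/\rho})$ calls on graphs with $\tO(n)$ vertices.

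We count the traces of open neighborhoods on a set $T$ of size $t\ge1$. The vertices of $U$, and the vertices $b$ with $b'\notin T$, give $O(t^\rho)$ traces by~\eqref{eq:traces}. At most $t$ vertices $b$ have $b'\in T$, and at most $t$ vertices $b'$ have $b\in T$. Every other $b'$ has a trace of size at most one. The neighborhoods of the $z_i$ are disjoint, so they give at most $t+1$ traces. The total is $O(t^\rho)$.
\end{proof}

\section{A Faster Algorithm for APSP}

In this section we prove Theorem~\ref{thm:alg}. Fix $K$ and $\rho\ge2$. A \emph{bounded list} on a ground set $X$ is a list of subsets of $X$, possibly with repetitions, that form a $(K,\rho)$-bounded system. Lists are given by their incidence matrices.

\subsection{Intersecting Two Structured Families}

\begin{lemma}[Ordering; see~\cite{DKP}]\label{lem:order}
Given a bounded list of $m$ sets and nonnegative weights $w$ on $X$, we can find in $\tO(m|X|)$ time a random order $S_1,\dots,S_m$ of the list such that, with $S_0=\emptyset$,
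\[
\mathbb E\sum_{i=1}^m w(S_{i-1}\triangle S_i)=\tO\bigl(w(X)\,m^{1-1/\rho}\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $m\ge2$ and $w(X)=1$. Draw $t=\lceil m^{1/\rho}\rceil$ independent elements $y_1,\dots,y_t$ according to $w$. Sort the sets lexicographically by membership of $y_1,\dots,y_t$. Repeated elements can be ignored, so radix sort takes $O(m|X|)$ time.

Two sets whose symmetric difference has weight above $(4\ln m)/s$ agree on $y_1,\dots,y_s$ with probability at most $m^{-4}$. So with probability at least $1-1/m$, this happens for no two sets and no $s\le t$. The complementary event contributes at most $1$ to the expectation.

The term $w(S_1)$ is at most $1$, and at most one consecutive pair disagrees on $y_1$. Let $s<t$ be a power of two. At most $K(2s)^\rho$ consecutive pairs first disagree at a position in $(s,2s]$, because this bounds the number of traces on the first $\min\{2s,t\}$ elements. Each such pair costs at most $(4\ln m)/s$. The remaining pairs agree on all $t$ elements and cost at most $(4\ln m)/t$ each. The sum is $O((t^{\rho-1}+m/t)\log m)$.
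\end{proof}

\begin{lemma}[All Intersections]\label{lem:product}
Given bounded lists $S_1,\dots,S_m$ and $T_1,\dots,T_\ell$ on $X$, we can compute all numbers $|S_i\cap T_k|$ in expected time
\[
\tO\bigl(|X|(m\ell)^{1-1/\rho}+(m+\ell)|X|+m\ell\bigr).
\]
\end{lemma}

\begin{proof}
Order the first list by Lemma~\ref{lem:order} with unit weights, and put $\sigma_i=\mathbf 1_{S_i}-\mathbf 1_{S_{i-1}}$. Let $w(y)$ be the number of indices $i$ with $\sigma_i(y)\ne0$. Then $\mathbb E\,w(X)=\tO(|X|m^{1-1/\rho})$. Order the second list with the weights $w$, and put $\tau_k=\mathbf 1_{T_k}-\mathbf 1_{T_{k-1}}$.

The number of triples $(i,y,k)$ with $\sigma_i(y)\tau_k(y)\ne0$ is $\sum_kw(T_{k-1}\triangle T_k)$. Its expectation is $\tO(|X|(m\ell)^{1-1/\rho})$. Enumerating these triples for each $y$ gives all inner products $\langle\sigma_i,\tau_k\rangle$. Finally,
\[
|S_i\cap T_k|=\sum_{i'\le i}\sum_{k'\le k}\langle\sigma_{i'},\tau_{k'}\rangle,
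\]
and these prefix sums take $O(m\ell)$ time.
\end{proof}

\subsection{Seidel's Recursion on Clusters}

Let $G$ be connected. Its square $G^2$ joins distinct vertices at distance at most two, and has distances $\delta(u,v)=\lceil\dist_G(u,v)/2\rceil$.

\begin{lemma}[Clustering]\label{lem:cluster}
Given $G$ and $\delta$, we can partition $V(G)$ in $O(n^2)$ time into parts $P$ of $\delta$-diameter at most $2\log n$ such that $\sum_P|N_G[P]|\le n(1+\log n)$.
\end{lemma}

\begin{proof}
We work in phases. At the start of a phase, let $R$ be the set of vertices not yet in a part. While $R$ is nonempty, pick $v\in R$ and write $R_k=\{u\in R:\delta(v,u)\le k\}$. Take the least $k\ge0$ with $|R_{k+1}|\le2|R_k|$. Make $R_k$ a part and remove $R_{k+1}$ from $R$. Since $|R_k|\ge2^k$, we have $k\le\log n$. Each part takes $O(n)$ time.

Each phase assigns at least half of the remaining vertices, so there are at most $1+\log n$ phases. Two parts from the same phase are at $\delta$-distance at least two, and hence at distance at least three in $G$. Their closed neighborhoods are therefore disjoint.
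\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We treat components separately, so assume that the input $G_0$ is connected. Let $G_{i+1}=G_i^2$ for $i<\lceil\log n\rceil$. Every ball of $G_i$ is a ball of $G_0$, so all these graphs have $(K,\rho)$-bounded ball systems. Applying Lemma~\ref{lem:product} to the closed neighborhoods of $G_i$ computes $G_{i+1}$ in expected time $\tO(n^{3-2/\rho})$. The last graph is complete, so its distances are known.

It remains to recover the distances of $G=G_i$ from the distances $\delta$ of $G^2$. Let $u\ne v$ and $r=\delta(u,v)$. Then $\dist_G(u,v)$ is $2r-1$ or $2r$. It is $2r-1$ exactly when $N_G[v]$ meets the ball
\[
S_{u,r}=\{y:\dist_G(u,y)\le2r-2\}=\{y:\delta(u,y)\le r-1\}.
\]
Membership in this ball can be read from $\delta$.

Take the partition of Lemma~\ref{lem:cluster}. Fix a part $P$ and put $X=N_G[P]$. For each $u$, the function $\delta(u,\cdot)$ takes at most $1+2\log n$ values on $P$. So the tests for all $u\in V(G)$ and $v\in P$ involve only $O(n\log n)$ sets $S_{u,r}\cap X$, and the $|P|\le|X|$ sets $N_G[v]\subseteq X$. Both lists are bounded. Lemma~\ref{lem:product} performs all these tests in expected time
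\[
\tO\bigl(|X|n^{2-2/\rho}+n|X|\bigr)=\tO\bigl(|X|n^{2-2/\rho}\bigr),
\]
where we used $\rho\ge2$. Summing over the parts and the $\lceil\log n\rceil$ levels gives $\tO(n^{3-2/\rho})$. The random choices affect only the running time.
\end{proof}

\section{Conclusion}

Under Hypothesis~\ref{hyp:ov}, the combinatorial exponent of both APSP and Diameter is $3-2/\rho$ for distance VC-density $\rho>2$, and it is at least $7/3$ for distance VC-dimension $4$. Our hard graphs are far from planar, so the lower bounds do not restrict algorithms that use planarity or geometry. Three questions remain.

\begin{itemize}
\item Does the BMM Conjecture alone imply a superquadratic lower bound for APSP in dimension $4$? We obtain this only for dimension $7$, for density $4$, or when shortest paths must be counted.
\item Is dimension $3$ superquadratic, and where in $[7/3,5/2]$ is the exponent for dimension $4$?
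\item What is the right constant for Triangle Detection? Lemma~\ref{lem:product} gives an $\tO(n^{3-2/\rho})$ upper bound for VC-density $\rho\ge2$. Our lower bounds do not transfer, since the hubs create triangles.
\end{itemize}

\end{document}
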